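\documentclass[a4paper,10pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\bbC}{\mathbb{C}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\ri}{\mathrm{i}}
\newcommand{\nm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}

\title{On total variation recovery from Fourier samples: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of Poon's theorem on recovering a signal with
approximately $s$-sparse gradient from $O(s\log N)$ noisy Fourier
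coefficients, half of them drawn uniformly and half from a power law. We
construct a dual certificate for every row of the Fourier matrix, using one
sample at a time, and show that both error bounds then follow from a single
one-sided sampling inequality. The proof needs no restricted isometry theorem,
chaining, matrix concentration or wavelets, and the only probabilistic results
it quotes are the scalar inequalities of Hoeffding and Freedman. It works in
one and two dimensions, for every $N$, and it gives smaller error bounds from
the same number of samples.
\end{abstract}

\section{Introduction}

This paper concerns the stability of total variation minimization with
incomplete Fourier data. Cand\`es, Romberg and Tao \cite{CRT} showed that
$O(s\log N)$ random Fourier coefficients suffice to recover a fixed signal with
$s$ jumps. Poon \cite{Poon} showed that the same number gives near-optimal
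error bounds under noise and inexact sparsity, provided that half of the
samples favour the low frequencies. We first fix notation and recall that
result.

Let $K=\{k\in\mathbb Z:-N/2<k\le N/2\}$. For $z\in\bbC^N$, with $z_{N+1}=z_1$,
put
\[
(Az)_k=\sum_{j=1}^N z_je^{2\pi\ri kj/N}\quad(k\in K),\qquad
(Dz)_j=z_j-z_{j+1}\quad(1\le j\le N).
\]
We write $P_\Delta$ for the projection onto the coordinates in $\Delta$, and
$P_\Delta^\perp=I-P_\Delta$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$
hide absolute constants. In a hypothesis on the number of samples, the constant
is understood to be sufficiently large. The power law is the probability
measure
\begin{equation}\label{eq:p}
p(k)=\frac{1}{H\max\{1,\abs k\}}\quad(k\in K),
\end{equation}
whose normalizing constant satisfies $1\le H\lesssim\log N$.

\begin{theorem}[{\cite[Theorem 2.1]{Poon}}]\label{thm:poon}
Let $N$ be a power of two. Fix $x\in\bbC^N$, $\epsilon\in(0,1)$ and
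$\Delta\subset\{1,\dots,N\}$ with $\abs\Delta=s\ge2$, and put
$\sigma=\nm{P_\Delta^\perp Dx}_1$. Suppose that
\begin{equation}\label{eq:m}
m\gtrsim s\log(N)\,(1+\log(1/\epsilon)).
\end{equation}
Let $\Omega=\Omega_1\cup\Omega_2$, where $\Omega_1$ is a uniformly random
$m$-element subset of $K$ and, independently, $\Omega_2$ consists of $m$
i.i.d.\ draws from $p$. Then the following holds with probability exceeding
$1-\epsilon$. If $\nm{P_\Omega Ax-y}_2\le\sqrt m\,\delta$, every solution
$\hat x$ of
\begin{equation}\label{eq:tv}
\min_z\ \nm{Dz}_1\quad\text{subject to}\quad
\nm{P_\Omega Az-y}_2\le\sqrt m\,\delta
\end{equation}
satisfies
\[
\nm{Dx-D\hat x}_2\lesssim\delta\sqrt s+\mathcal L_2\frac{\sigma}{\sqrt s},
\qquad
\frac{\nm{x-\hat x}_2}{\sqrt N}\lesssim
\mathcal L_1\Big(\frac{\delta}{\sqrt s}+\mathcal L_2\frac{\sigma}{s}\Big),
\]
where $\mathcal L_1=\log^2(s)\log(N)\log(m)$ and
$\mathcal L_2=\log(s)\log^{1/2}(m)$.
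\end{theorem}

The condition $s\ge2$ is implicit in \cite{Poon}, since $\mathcal L_1$ vanishes
at $s=1$. The proof given there has two parts, and each rests on substantial
earlier work.
\begin{enumerate}
\item The gradient bound uses the theory of Cand\`es and Plan \cite{CP}. This
comprises the matrix and vector Bernstein inequalities, the golfing scheme of
Gross \cite{Gross}, and a weak restricted isometry property (weak RIP), which
is proved with majorizing measures.
\item The signal bound follows Needell and Ward \cite{NW} and Krahmer and Ward
\cite{KW}. It uses the decay of the Haar coefficients of a function of bounded
variation, the local coherence of the Fourier and Haar bases, and the RIP for
bounded orthonormal systems \cite[Theorem 12.32]{FR}, which is proved by
chaining.
\end{enumerate}
We replace all of these by two lemmas, each proved below in under a page.

\subsection*{Related results and overview}

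The closest later work is that of Adcock, Dexter and Xu \cite{ADX}. Their
guarantees hold for all signals at once and have better error bounds, but in
one dimension they ask for about $s\log^2(s)\log^2(N)$ power law samples.
Burstein, Iosevich and Krause \cite{BIK} have recently proved the Fourier RIP
from $O(s\log(2s)\log(2eN/s))$ uniform samples. Such results do not imply
Theorem \ref{thm:poon}: under \eqref{eq:m} they apply in general only at a
sparsity level below $s$, and so do not give exact recovery when
$\sigma=\delta=0$. We know of no earlier proof of Theorem \ref{thm:poon} other
than the original one.

Both of our lemmas adapt known techniques. Lemma \ref{lem:lower} is a sum of
margin bounds from learning theory. It uses Maurey's empirical method as in
Schapire, Freund, Bartlett and Lee \cite{SFBL}, the PAC-Bayesian change of
measure of McAllester \cite{McA}, and the Gaussian shift of Langford and
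Shawe-Taylor \cite{LST}. Splitting a function by amplitude is also the basis of
the RIP proofs in \cite{Bourgain,HR,BIK}, the last of which uses relative
entropy, and Oliveira \cite{Oli} has used PAC-Bayesian bounds for the lower
tails of quadratic forms. Lemma \ref{lem:cert} is a golfing scheme
\cite{Gross,CP} with batches of size one, that is, a damped randomized Kaczmarz
iteration \cite{SV}. Our contribution is the choice and analysis of its step
size, and the use of certificates for the \emph{rows of $A$} in place of the
weak RIP.

Section \ref{sec:main} states the results, Section \ref{sec:explain} describes
the idea, and Section \ref{sec:proofs} contains the complete proofs.

\section{Main results}\label{sec:main}

\subsection{Error bounds in one dimension}

\begin{theorem}\label{thm:1d}
In the setting of Theorem \ref{thm:poon}, with $N$ any integer, the following
holds with probability exceeding $1-\epsilon$. For all $\delta\ge0$ and all $y$
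with $\nm{P_\Omega Ax-y}_2\le\sqrt m\,\delta$, every solution $\hat x$ of
\eqref{eq:tv} satisfies
\[
\nm{Dx-D\hat x}_2\lesssim\log(s)\Big(\delta+\frac{\sigma}{\sqrt s}\Big),
\qquad
\frac{\nm{x-\hat x}_2}{\sqrt N}\lesssim
\log^{3/2}(s)\log^{1/2}(N)\Big(\frac{\delta}{\sqrt s}+\frac{\sigma}{s}\Big).
\]
\end{theorem}

\begin{remark}
This contains Theorem \ref{thm:poon}, because $\log s\le\sqrt s$,
$1\lesssim\log s\lesssim\mathcal L_2$ and
$\log^{3/2}(s)\log^{1/2}(N)\lesssim\mathcal L_1$.
\end{remark}

\begin{remark}\label{rem:used}
The proof uses only two properties of $\hat x$, both of which follow from the
feasibility of $x$:
\begin{equation}\label{eq:used}
\nm{D\hat x}_1\le\nm{Dx}_1,\qquad
\sum_{k\in\Omega}\abs{(A(\hat x-x))_k}^2\le4m\delta^2 .
\end{equation}
The sum counts each frequency once. The theorem therefore holds whether or not
the constraint in \eqref{eq:tv} counts repeated draws with multiplicity.
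\end{remark}

\subsection{Error bounds in two dimensions}

For $z\in\bbC^{N\times N}$ and $k\in K^2$, let
$(Az)_k=\sum_jz_je^{2\pi\ri k\cdot j/N}$. Let $Dz=(D_1z,D_2z)$ consist of the
periodic differences in the two directions. The entries of $Dz$ lie in $\bbC^2$
and are measured in the Euclidean norm, so that $\nm{Dz}_1$ is the isotropic
total variation. The power law on $K^2$ is $p(k)=1/(H\max\{1,\abs k^2\})$,
where again $1\le H\lesssim\log N$.

\begin{theorem}\label{thm:2d}
Fix $x\in\bbC^{N\times N}$, $\epsilon\in(0,1)$ and
$\Delta\subset\{1,\dots,N\}^2$ with $\abs\Delta=s\ge2$. Let $\sigma$, $m$ and
$\Omega\subset K^2$ be as in Theorem \ref{thm:poon}, with the above $A$, $D$
and $p$. With probability exceeding $1-\epsilon$, whenever
$\nm{P_\Omega Ax-y}_2\le\sqrt m\,\delta$, every solution $\hat x$ of
\eqref{eq:tv} satisfies
\[
\nm{Dx-D\hat x}_2\lesssim\log(s)\Big(\delta+\frac{\sigma}{\sqrt s}\Big),
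\qquad
\nm{x-\hat x}_2\lesssim
\log(s)\log^{1/2}(N)\Big(\delta+\frac{\sigma}{\sqrt s}\Big).
\]
\end{theorem}

\begin{remark}
These bounds imply those of \cite[Theorem 2.2]{Poon} for the isotropic total
variation. In \cite{Poon} the gradient is written as $D_1z+\ri D_2z$. For real
images this has the same modulus as ours, and by Remark \ref{rem:used} our
proof also covers minimization over real images. For complex images the
gradient must be read as a pair. Indeed, when $4$ divides $N$, the operator
$D_1+\ri D_2$ of \cite{Poon} annihilates the plane wave
$z_{j_1,j_2}=\ri^{\,j_1-j_2}$, whose frequency is unlikely to be sampled if
$m\ll N^2$.
\end{remark}

\section{Explanation of the argument}\label{sec:explain}

Let $h=D(\hat x-x)$, and suppose for this discussion that $\delta=0$. A dual
certificate gives $\nm{P_\Delta^\perp h}_1\lesssim\sigma$ in the usual way. A
one-sided sampling inequality, which is much easier to prove than the RIP,
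gives $\nm h_2\lesssim\log(s)\nm h_1/\sqrt s$. These two facts do not combine,
because $\nm{P_\Delta h}_1$ may be as large as $\sqrt s\,\nm h_2$. This is the
point at which \cite{CP,Poon} need the weak RIP.

We instead eliminate the coordinates in $\Delta$. Write $(Ah)_k=\ip h{a_k}$.
Using half of the uniform samples, we find for \emph{every} frequency $k$ a
combination $\rho_k$ of the sampled rows that is close to $a_k$ on $\Delta$ and
bounded off $\Delta$. Since $h$ is orthogonal to the sampled rows,
\[
(Ah)_k=\ip h{a_k-\rho_k}.
\]
The new rows $a_k-\rho_k$ are still bounded, and they nearly vanish on
$\Delta$. The sampling inequality for these rows therefore involves
$\nm{P_\Delta^\perp h}_1$ rather than $\nm h_1$. Applied to the other half of
the uniform samples, it gives the gradient bound. Applied to $\Omega_2$, it
gives the signal bound, since the signal error is a weighted $\ell^2$ norm of
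$Ah$ apart from its mean.

This plan needs $N+1$ certificates, each failing with probability
$O(\epsilon/N)$. In the golfing bound of \cite{CP} the sample size is
proportional to $\log(N)\log(1/\epsilon)$, so the union bound would cost a
second factor $\log N$. Lemma \ref{lem:cert} avoids this by turning the product
into a sum.

\section{Proofs}\label{sec:proofs}

Inner products are linear in the first argument. We write $\sgn(u)_j$ for
$u_j/\abs{u_j}$, or for $0$ if $u_j=0$. Given a sequence of random draws,
$\bbE_{i-1}$ denotes expectation conditional on the first $i-1$ of them. We use
three scalar inequalities.
\begin{itemize}
\item[(a)] (Hoeffding \cite{Hoe}.) If $Y\in[-1,1]$, then
$\bbE e^{\theta(Y-\bbE Y)}\le e^{\theta^2/2}$ for all $\theta\in\bbR$.
\item[(b)] (Freedman \cite{Fre}.) If $Y_1,\dots,Y_n$ are real martingale
differences with $\abs{Y_i}\le B$ and $\sum_i\bbE_{i-1}Y_i^2\le V$, then
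$\bbP(\abs{\sum_iY_i}\ge t)\le2\exp(-t^2/(2V+2Bt))$ for $t>0$.
\item[(c)] If $X_1,\dots,X_n\in[0,B]$ are adapted and $\bbE_{i-1}X_i=a$, then
$\bbE\exp\big(B^{-1}(na/2-\sum_iX_i)\big)\le1$.
\end{itemize}
For (c), note that $e^{-t}\le1-t/2$ on $[0,1]$, so that
$\bbE_{i-1}e^{-X_i/B}\le e^{-a/(2B)}$, and iterate.

By an \emph{$n$-sample} from a probability measure $\mu$ on a finite set $K$ we
mean a sequence $k_1,\dots,k_n$ of i.i.d.\ draws. We refer to it by its range
$\Gamma=\{k_1,\dots,k_n\}$. To allow for repeated draws, we replace the point
mass at $k_i$ by the following measure, a variant of Des Raj's estimator from
survey sampling \cite{Raj}:
\[
\mu_i(k)=\begin{cases}
\mu(k)&\text{if }k\in\{k_1,\dots,k_{i-1}\},\\
\mathbf 1\{k=k_i\}&\text{otherwise.}
\end{cases}
\]
Directly from the definition,
\begin{equation}\label{eq:mu}
\bbE_{i-1}\mu_i=\mu,\qquad \mu_i(K)\le2,\qquad
\bar\mu(k):=\frac1n\sum_{i=1}^n\mu_i(k)
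\le\Big(\mu(k)+\frac1n\Big)\mathbf 1\{k\in\Gamma\}.
\end{equation}

\subsection{Small samples imply a small norm}

No orthogonality is assumed in the following lemma, and the dimension $N'$ is
arbitrary.

\begin{lemma}\label{lem:lower}
Let $s,N\ge2$, $\epsilon\in(0,1)$ and $n\ge s\log(N/\epsilon)$, and let
$\Gamma$ be an $n$-sample from $\mu$. For each $k\in K$, fix $b_k\in\bbC^N$ and
$c_k\in\bbC^{N'}$ with $\nm{b_k}_\infty\le1$ and $\nm{c_k}_2\le1$. With
probability at least $1-\epsilon$, every function of the form
$f(k)=\ip u{b_k}+\ip\xi{c_k}$ satisfies
\[
\sum_{k\in K}\mu(k)\abs{f(k)}^2\lesssim
\sum_{k\in\Gamma}\Big(\mu(k)+\frac1n\Big)\abs{f(k)}^2
+\frac{\log^2s}{s}\big(\nm u_1+\nm\xi_2\big)^2 .
\]
\end{lemma}

\begin{proof}
Identify $\bbC$ with $\bbR^2$ and treat $\operatorname{Re}f$ and
$\operatorname{Im}f=\operatorname{Re}(-\ri f)$ separately. This increases
$\nm u_1$ by a factor of at most $\sqrt2$. We may thus assume that all vectors
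are real, with $u,b_k\in\bbR^{2N}$, and by scaling that
$\nm u_1+\nm\xi_2=1$. Then $\abs f\le1$, and $u$ is the mean of some
probability measure $\pi_u$ on the $4N$ signed coordinate vectors.

Let $J=\lceil\log_2s\rceil$. Fix a level $t\in\{1,2^{-1},\dots,2^{-J}\}$ and
put $\ell=\lceil4t^{-2}\log(2s)\rceil$. For
$\omega=(v_1,\dots,v_\ell,\zeta)$, where the $v_j$ are signed coordinate
vectors and $\zeta\in\bbR^{2N'}$, define
\[
g_\omega(k)=\frac1\ell\sum_{j=1}^\ell\ip{v_j}{b_k}+\ip\zeta{c_k},\quad
T_\omega=\{k:\abs{g_\omega(k)}>2t\},\quad
Z(\omega)=\frac n4\big(\mu(T_\omega)-2\bar\mu(T_\omega)\big).
\]
Consider two laws for $\omega$, both with independent components. Under $Q_0$
the $v_j$ are uniform and $\zeta\sim\mathcal N(0,I/\ell)$. Under $Q$ the $v_j$
have law $\pi_u$ and $\zeta\sim\mathcal N(\xi,I/\ell)$.

By (c) with $X_i=\mu_i(T_\omega)$ and $B=2$, we have $\bbE e^{Z(\omega)}\le1$
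for each $\omega$. By Markov's inequality, with probability at least
$1-\epsilon$ the sample satisfies $\int e^Z\,dQ_0\le(J+1)/\epsilon$ at all
$J+1$ levels. This event does not depend on $f$. On it, Jensen's inequality
gives
\begin{equation}\label{eq:jensen}
\int Z\,dQ\le\int\log\frac{dQ}{dQ_0}\,dQ+\log\int e^Z\,dQ_0
\le\ell\log(4N)+\frac\ell2\nm\xi_2^2+\log\frac{J+1}{\epsilon}
\lesssim\frac{n\log s}{st^2}.
\end{equation}

Under $Q$, the variable $g_\omega(k)-f(k)$ has moment generating function at
most $e^{\theta^2/\ell}$, by (a) and $\nm{c_k}_2\le1$. Hence
$Q(\abs{g_\omega(k)-f(k)}>t)\le2e^{-\ell t^2/4}\le1/s$ for each $k$, and so
\[
\mu(\abs f>3t)\le\int\mu(T_\omega)\,dQ+\frac1s,\qquad
\int\bar\mu(T_\omega)\,dQ\le\bar\mu(\abs f>t)+\frac2s .
\]
Together with \eqref{eq:jensen}, this yields
\[
t^2\mu(\abs f>3t)\lesssim t^2\bar\mu(\abs f>t)+\frac{\log s}{s}.
\]
Sum over the $J+1$ levels, using the pointwise bounds
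\[
f^2\le9\cdot4^{-J}+36\sum_tt^2\mathbf 1\{\abs f>3t\},\qquad
\sum_tt^2\mathbf 1\{\abs f>t\}\le\tfrac43f^2 .
\]
We obtain $\int f^2\,d\mu\lesssim\int f^2\,d\bar\mu+\log^2(s)/s$, and
\eqref{eq:mu} completes the proof.
\end{proof}

\subsection{A dual certificate, one sample at a time}

In this subsection, $A$ may be any $N\times N$ matrix with rows indexed by $K$,
entries of modulus one, and $A^*A=NI$.

\begin{lemma}\label{lem:cert}
Let $\abs\Delta=s\ge2$, and fix $v\in\bbC^N$ supported on $\Delta$ with
$\nm v_2\le\sqrt s$. Let $\epsilon\in(0,1)$, and let $\Gamma$ be an $n$-sample
from the uniform measure on $K$, where $N\ge n\gtrsim s\log(N/\epsilon)$. With
probability at least $1-\epsilon$, there is a vector $w$ supported on $\Gamma$
such that $\rho=A^*w$ satisfies
\[
\text{\rm(i)}\ \ \nm{v-P_\Delta\rho}_2\le\tfrac18,\qquad
\text{\rm(ii)}\ \ \nm{P_\Delta^\perp\rho}_\infty\le\tfrac18,\qquad
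\text{\rm(iii)}\ \ \nm w_2\le8\sqrt{s/n}.
\]
\end{lemma}

\begin{proof}
We may assume that $v\ne0$. Let $M_i=A^*\diag(\mu_i)A$. By \eqref{eq:mu}, this
matrix is positive semidefinite, its diagonal entries are at most $2$, and
$\bbE_{i-1}M_i=I$. In particular $P_\Delta M_iP_\Delta$ has trace, and hence
norm, at most $2s$. Put $\lambda=n/(16\sqrt s)$ and $q_0=v$. Writing
$r_i=\nm{q_i}_2$, define
\[
\eta_i=\frac1{2s+\lambda r_{i-1}},\qquad
q_i=q_{i-1}-\eta_iP_\Delta M_iq_{i-1},\qquad
w=\sum_{i=1}^n\eta_i\diag(\mu_i)Aq_{i-1}.
\]
Then each $q_i$ is supported on $\Delta$, $w$ is supported on $\Gamma$,
$\rho=\sum_i\eta_iM_iq_{i-1}$, and $v-P_\Delta\rho=q_n$. Inductively
$2s\eta_i<1$ and $q_i\neq0$. The variables
\[
X_i=\ip{M_iq_{i-1}}{q_{i-1}}/r_{i-1}^2
\]
lie in $[0,2s]$ and satisfy $\bbE_{i-1}X_i=1$. Since
$\nm{P_\Delta M_iq_{i-1}}_2^2\le2s\,r_{i-1}^2X_i$, expanding the square gives
$r_i^2\le r_{i-1}^2(1-\eta_iX_i)$. Therefore
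\begin{equation}\label{eq:descent}
r_i\le r_{i-1}(1-\eta_iX_i/2).
\end{equation}

(i) By \eqref{eq:descent} and the choice of $\eta_i$,
\[
2s\log\frac{r_i}{r_{i-1}}+\lambda(r_i-r_{i-1})
\le-(2s+\lambda r_{i-1})\frac{\eta_iX_i}{2}=-\frac{X_i}2 .
\]
Summing and using $\lambda r_0\le n/16$, we get
$2s\log(r_n/r_0)\le n/16-\frac12\sum_iX_i$. By (c) and Markov's inequality,
$\sum_iX_i\ge n/4$ except with probability $e^{-n/(8s)}\le\epsilon/2$. In that
case $r_n\le\sqrt s\,e^{-n/(32s)}\le1/8$.

(ii) Fix $j\notin\Delta$. Then $\rho_j=\sum_iY_i$, where
$Y_i=\eta_i(M_iq_{i-1})_j$ and $\bbE_{i-1}Y_i=\eta_i(q_{i-1})_j=0$. The
Cauchy--Schwarz inequality for the form $M_i$, together with
$\eta_ir_{i-1}\le1/\lambda$, gives
\[
\abs{Y_i}^2\le\eta_i^2(M_i)_{jj}\,r_{i-1}^2X_i\le2X_i/\lambda^2 .
\]
Thus $\abs{Y_i}\le32s/n$ and $\sum_i\bbE_{i-1}\abs{Y_i}^2\le512s/n$. Apply (b)
to the real and imaginary parts and take a union bound over $j$. This shows
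that (ii) fails with probability at most $4Ne^{-cn/s}\le\epsilon/2$, where
$c>0$ is absolute.

(iii) By \eqref{eq:mu}, $\sum_i\mu_i(k)\le n/N+1\le2$ for every $k$. The
Cauchy--Schwarz inequality in each coordinate of $w$, followed by
\eqref{eq:descent}, gives
\[
\nm w_2^2\le2\sum_i\eta_i^2r_{i-1}^2X_i
\le\frac2\lambda\sum_i\eta_ir_{i-1}X_i
\le\frac4\lambda\sum_i(r_{i-1}-r_i)\le\frac{64s}{n}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:1d}}

Let $z=\hat x-x$, $h=Dz$ and $R=\sqrt s\,\delta+\sigma$. Define $a_k\in\bbC^N$
by $(Au)_k=\ip u{a_k}$ for all $u$; its entries have modulus one. Since
$(Ah)_k=(1-e^{-2\pi\ri k/N})(Az)_k$, we have by \eqref{eq:used}
\begin{equation}\label{eq:basic}
\abs{(Ah)_k}\asymp\frac{\abs k}{N}\abs{(Az)_k},\qquad
\nm{P_\Omega Ah}_2\lesssim\nm{P_\Omega Az}_2\lesssim\sqrt m\,\delta .
\end{equation}
Note that $s\le m\le N$. Let $n=\lfloor m/2\rfloor$, and let $\Gamma,\Gamma'$
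be uniform $n$-samples, independent of each other and of $\Omega_2$. Enlarge
$\Gamma\cup\Gamma'$ uniformly at random to a set of $m$ elements. By symmetry
this set has the law of $\Omega_1$, so we may assume that
$\Gamma\cup\Gamma'\subset\Omega_1$. We will discard four events, each of
probability at most $\epsilon/5$. None of them depends on $y$, $\delta$ or
$\hat x$.

\medskip\noindent\textbf{Step I:} We show that
\begin{equation}\label{eq:E}
E:=\nm{P_\Delta h}_2+\nm{P_\Delta^\perp h}_1\lesssim R .
\end{equation}
Apply Lemma \ref{lem:cert}, with the sample $\Gamma$, to
$v_*=\sgn(P_\Delta Dx)$ and to each of the $N$ vectors $P_\Delta a_k$.
Condition \eqref{eq:m} allows the failure probability $\epsilon/(5N+5)$ in each
application. If $v$ is any of these vectors and $\rho=A^*w$ is its certificate,
then (i)--(iii) and \eqref{eq:basic} give, for an absolute constant $C$,
\begin{equation}\label{eq:test}
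\abs{\ip hv}\le\abs{\ip{P_\Gamma Ah}{w}}+\abs{\ip h{v-\rho}}
\le C\sqrt s\,\delta+E/8 .
\end{equation}
By Parseval's identity, $\nm{P_\Delta h}_2^2$ is the average of
$\abs{\ip h{P_\Delta a_k}}^2$ over $k\in K$. By \eqref{eq:used},
\[
\nm{P_\Delta Dx}_1+\sigma\ge\nm{Dx+h}_1\ge
\nm{P_\Delta Dx}_1+\operatorname{Re}\ip h{v_*}+\nm{P_\Delta^\perp h}_1-\sigma .
\]
Hence $E\le\max_k\abs{\ip h{P_\Delta a_k}}+\abs{\ip h{v_*}}+2\sigma$, and
\eqref{eq:E} follows from \eqref{eq:test}.

\medskip\noindent\textbf{Step II:} We bound the gradient error. Let
$\rho_k=A^*w_k$ be the certificate for $P_\Delta a_k$. Then
\begin{equation}\label{eq:rep}
(Ah)_k=\ip h{a_k-\rho_k}+\ip{P_\Gamma Ah}{w_k}=\ip u{b_k}+\ip\xi{c_k}
\qquad(k\in K),
\end{equation}
where, with $\gamma=16\sqrt{s/n}$,
\[
u=2P_\Delta^\perp h,\quad b_k=\tfrac12P_\Delta^\perp(a_k-\rho_k),\quad
\xi=(P_\Delta h,\ \gamma P_\Gamma Ah),\quad
c_k=(P_\Delta(a_k-\rho_k),\ w_k/\gamma).
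\]
By (i)--(iii), $\nm{b_k}_\infty\le1$ and $\nm{c_k}_2\le1$. By \eqref{eq:basic}
and \eqref{eq:E}, $\nm u_1+\nm\xi_2\lesssim R$. The vectors $b_k$ and $c_k$ are
determined by the sample $\Gamma$, on which we now condition. Parseval's
identity and Lemma \ref{lem:lower} for the sample $\Gamma'$ give, except with
probability $\epsilon/5$,
\[
\nm h_2^2=\frac1N\sum_{k\in K}\abs{(Ah)_k}^2
\lesssim\frac1n\nm{P_{\Gamma'}Ah}_2^2+\frac{\log^2s}{s}R^2
\lesssim\frac{\log^2s}{s}R^2 .
\]
This is the first bound of the theorem.

\medskip\noindent\textbf{Step III:} We bound the signal error. Let
$\kappa=s/\log s$, so that $1\le\kappa\le2s$. There are at most $5s$
frequencies with $\abs k\le\kappa$, and each has $p(k)\ge1/(H\kappa)$. By
\eqref{eq:m}, they all lie in $\Omega_2$ except with probability
\[
5s\,e^{-m/(H\kappa)}=5s^{1-m/(Hs)}\le\epsilon/5 .
\]
For the remaining frequencies, let $f(k)=\theta_k(Ah)_k$, where
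$\theta_k=\sqrt{\kappa/\abs k}$ if $\abs k>\kappa$ and $\theta_k=0$ otherwise.
By \eqref{eq:p} and \eqref{eq:basic},
\[
\frac H\kappa\,p(k)\abs{f(k)}^2\asymp\frac{\abs{(Az)_k}^2}{N^2},\qquad
\frac H\kappa\,\abs{f(k)}^2\lesssim\frac HN\abs{(Az)_k}^2
\qquad(\abs k>\kappa).
\]
Since $0\le\theta_k\le1$, Lemma \ref{lem:lower} applies to the vectors
$\theta_kb_k$, $\theta_kc_k$ and the $m$-sample $\Omega_2$ from $p$. By
\eqref{eq:rep}, its conclusion covers $f$. Multiplying it by $H/\kappa$, we
find that, except with probability $\epsilon/5$,
\[
\frac1{N^2}\sum_{\abs k>\kappa}\abs{(Az)_k}^2\lesssim
\Big(\frac1{N^2}+\frac H{mN}\Big)\nm{P_{\Omega_2}Az}_2^2
+\frac{H\log^2s}{\kappa s}R^2 .
\]
The frequencies $\abs k\le\kappa$ lie in $\Omega_2$, so they may be added to
the sum on the left, which then equals $\nm z_2^2/N$. By \eqref{eq:basic} and
$s\le m\le N$,
\[
\frac{\nm z_2^2}{N}\lesssim\frac{H\delta^2}{N}+\frac{H\log^3s}{s^2}R^2
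\lesssim\log(N)\log^3(s)\,\frac{R^2}{s^2}.
\]
This is the second bound. \qed

\subsection{Proof of Theorem \ref{thm:2d}}

Now $h=Dz$ has two components $h^{(1)},h^{(2)}$, and $m\le N^2$. If $A$ acts on
each component, then \eqref{eq:basic} still holds. Both lemmas apply with $N^2$
in place of $N$.

In Step I, take certificates for the vectors $P_\Delta a_k$ and for the two
components $v_*^{(1)},v_*^{(2)}$ of $\sgn(P_\Delta Dx)$. Inequality
\eqref{eq:test} holds with either $h^{(l)}$ on its left side, and as before
\[
E\le2\sigma+\sum_{l=1}^2\Big(\max_k\abs{\ip{h^{(l)}}{P_\Delta a_k}}
+\abs{\ip{h^{(l)}}{v_*^{(l)}}}\Big)\le2\sigma+4C\sqrt s\,\delta+E/2 .
\]
So \eqref{eq:E} holds. Step II, applied to each component, gives the gradient
bound.

Step III needs no weights. The zero frequency lies in $\Omega_2$ except with
probability $e^{-m/H}\le\epsilon/5$. For $k\ne0$ we have
$Hp(k)\abs{(Ah)_k}^2\asymp\abs{(Az)_k}^2/N^2$, and $(Ah)_0=0$. Lemma
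\ref{lem:lower} for the sample $\Omega_2$ and the functions $Ah^{(1)}$ and
$Ah^{(2)}$ therefore gives, except with probability $\epsilon/5$,
\[
\nm z_2^2=\frac1{N^2}\sum_{k\in K^2}\abs{(Az)_k}^2
\lesssim\Big(\frac1{N^2}+\frac Hm\Big)\nm{P_{\Omega_2}Az}_2^2
+\frac{H\log^2s}{s}R^2
\lesssim\log(N)\log^2(s)\,\frac{R^2}{s}.
\]
This is the signal bound. \qed

\section{Concluding remarks}

This paper derived the near-optimal recovery bounds of \cite{Poon} from one
certificate construction and one sampling inequality. The proof also shows what
each half of the sampling pattern contributes. Steps I and II use only the
uniform samples, and only the condition $m\gtrsim s\log(N/\epsilon)$. In one
dimension, \eqref{eq:rep} gives $\abs{(Ah)_k}\lesssim R$, so that
$\abs{(Az)_k}/N\lesssim R/\abs k$ for $k\neq0$. Uniform samples together with
the zero frequency thus already give
$\nm{x-\hat x}_2/\sqrt N\lesssim\sqrt s\,\delta+\sigma$, which is the signal
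bound of \cite[Theorem 2.3]{Poon} without its logarithmic factor. The power law
samples enter only in Step III, where they improve this bound by a factor of
$s$, up to logarithms. We do not claim that the remaining logarithmic factors
are optimal.

\end{document}
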